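# Transverse localization and algebraic tails of transmission eigenchannels in a two-dimensional disordered slab

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations indicate that the transmission eigenchannels of a wide disordered slab are localized along the slab. We prove this for the lattice Helmholtz equation in a two-dimensional slab of infinite width and any finite thickness $L\ge2$, which radiates into two half-planes. We assume bounded independent disorder with a density, on the sites and on one row of bonds. Both may be arbitrarily weak. For almost every value of the mean permittivity, the transmission operator almost surely has pure point spectrum, with a complete basis of eigenchannels of finite energy. The localization is not exponential. Outside a set of arbitrarily small density, each of these channels has energy density of order $|y|^{-3}$ at transverse distance $y$.

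---

The transmission eigenchannels of a medium are the eigenvectors of $t^*t$, where $t$ is the transmission matrix. Fang, Zhao and Tian [1] based their theory of waves in an individual open sample on these channels, which play the role that eigenstates play in a closed system. Physical theories describe their depth profiles [2]. Their transverse structure is less understood. In simulations of wide slabs, Ref. [1] (Sec. S2) and Yılmaz, Hsu, Yamilov and Cao [3] found that an eigenchannel occupies a small part of the cross section, although transport is diffusive. Ref. [3] reported exponential profiles and experimental signatures, and extrapolated numerically to infinite width. Profiles with several peaks were found in Ref. [4]. We know of no proof of this localization.

The theory of Anderson localization does not apply directly, for two reasons. First, eliminating the surrounding space produces couplings that decay only as $|y|^{-3/2}$. For scalar Anderson models with power-law hopping, localization is known at large disorder [5]. In one dimension there are also results at any disorder, due to Jakšić and Molchanov [6] and recently to Jiang and Shi [7]. Second, in those models each random variable is a monotone rank-one perturbation, which is what makes spectral averaging [8] work. The operator $t^*t$ depends on the disorder nonlocally and without monotonicity.

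We treat the infinitely wide lattice slab in two dimensions, with the exact radiation condition. For bounded independent disorder with a density, and for almost every mean permittivity, we obtain the following.

- With site and bond disorder, however weak, every incoming wave is a superposition of eigenchannels that store finite energy.
- Each channel of this basis has a $|y|^{-3}$ tail at most positions $y$. The exponent does not depend on the frequency, the thickness, the disorder or the transmission eigenvalue.
- With site disorder alone, $t^*t$ has no absolutely continuous spectrum.

*Construction of the theory.* There are five steps. Complete proofs are in the Supplemental Materials (SM).

*Step 1 – the setting and the theorem.* Write $s=(x,y)\in\mathbb Z^2$, and let $\Lambda=\{1,\dots,L\}\times\mathbb Z$ be the slab. We call $\{x=\text{const}\}$ a layer and $\Lambda\cap\{y=\text{const}\}$ a column. The field obeys

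$$\sum_{s'\sim s}\kappa_{ss'}\psi(s')+\big[\Omega^2-4+(m+V_s)1_\Lambda(s)\big]\psi(s)=0 .\tag{1}$$

Here $m+V_s=\Omega^2\delta\epsilon(s)$, so the real parameter $m$ shifts the mean permittivity. The symmetric bond strength $\kappa_{ss'}$ equals $1$ unless both ends lie in $\Lambda$. We use two hypotheses.

**(H1)** The $V_s$ and $\kappa_{ss'}$ are real, bounded and independent, and their laws do not depend on $y$. Each $V_s$ has a density. The $\kappa_{ss'}$ are bounded below by a positive constant.

**(H2)** The bonds joining layers $1$ and $2$ have a density.

Outside the slab, the component $e^{iky}$ of an outgoing wave gains a factor $\zeta(k)$ per layer, where

$$\zeta+\zeta^{-1}=4-\Omega^2-2\cos k,\qquad|\zeta|\le1,\qquad\operatorname{Im}\zeta\ge0 .$$

For $0<\Omega<2$ it propagates when $|k|<k_0$, where $2\sin(k_0/2)=\Omega$. The incoming current amplitudes $c$ form the space $\mathcal H\subset\ell^2(\mathbb Z)$ of sequences with Fourier support in $[-k_0,k_0]$.

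Let $B$ be the Fourier multiplier $(2\operatorname{Im}\zeta)^{1/2}$ on $\mathcal H$. A subscript $1$ or $L$ places an operator on that layer. On $\ell^2(\Lambda)$ put $A=4-\Omega^2-V-\kappa-\zeta_1-\zeta_L$. With absorption $\eta>0$ and $z=m+i\eta$, the field, the reflected wave and the transmitted wave are

$$\psi=-i(A-z)^{-1}B_1c,\qquad rc=B_1^*\psi-c,\qquad tc=B_L^*\psi .\tag{2}$$

The imaginary part of $\langle\psi,(A-z)\psi\rangle$ gives

$$\|c\|^2=\|rc\|^2+\|tc\|^2+2\eta\|\psi\|^2 .\tag{3}$$

The lossless slab is the limit $\eta\downarrow0$, which exists for almost every $m$ [SM (S1)]. The transverse energy profile is $I(y)=\sum_{x=1}^L|\psi(x,y)|^2$.

**Theorem.** *Let $L\ge2$ and $0<\Omega<2$, and assume (H1) and (H2). For Lebesgue-almost every $m$, almost surely, $\mathcal H$ has an orthonormal basis of eigenvectors of $t^*t$ with eigenvalues in $(0,1)$. The profile of each basis vector has the following two properties.*

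*(i) For every $\varepsilon>0$, $\ \sum_{|y|>R}I(y)=O(R^{-1+\varepsilon})$ as $R\to\infty$.*

*(ii) For every $\delta>0$ there is $K<\infty$ such that*

$$K^{-1}|y|^{-3}\le I(y)\le K|y|^{-3}\tag{4}$$

*for all $y$ outside a set of upper density at most $\delta$.*

*The constants depend on the sample and the channel. Under (H1) alone, for almost every $m$, $t^*t$ almost surely has no absolutely continuous spectrum.*

In particular, $\sum_y|y|^pI(y)$ is finite for $0\le p<1$ and infinite for $p\ge2$. We call a finite-dimensional space of fields *confined* if (i) and (ii) hold uniformly on its unit sphere.

*Step 2 – a real symmetric equation for eigenchannels.* Doubling the wave equation to study transmission eigenvalues goes back to Nazarov [9]. We use a version that is real and monotone in its spectral parameter.

Reciprocity gives $r^T=r$. Hence $\mathcal Rc=\overline{rc}$ is a self-adjoint contraction on $\mathcal H$, viewed as a real Hilbert space, and $\mathcal R^2=r^*r$. Identify $\psi=\psi_1+i\psi_2$ with $\Psi=(\psi_1,\psi_2)$, so that conjugation is the Pauli matrix $\sigma_z$. Write $A-m=H-i\Gamma_1-i\Gamma_L$, with $H$ real symmetric and $\Gamma=\operatorname{Im}\zeta$. Then Eq. (2) reads $\Psi=\mathcal Fc$, where

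$$\mathcal A=H\sigma_x-(\Gamma_1+\Gamma_L+\eta)\sigma_z,\qquad\mathcal F=-\mathcal A^{-1}B_1\sigma_z,\qquad\mathcal R=\sigma_z(B_1^T\mathcal F-1).$$

With $\vartheta=(1-\rho)/(1+\rho)$, define

$$\mathcal D=\mathcal A+B_1(\sigma_z+\rho)^{-1}B_1^T=H\sigma_x+\Gamma_1\begin{pmatrix}\vartheta&0\\0&-\vartheta^{-1}\end{pmatrix}-(\Gamma_L+\eta)\sigma_z .\tag{5}$$

We have $\sigma_z+\rho+B_1^T\mathcal A^{-1}B_1=\sigma_z(\rho-\mathcal R)\sigma_z$. This gives

$$\mathcal F^T\mathcal D=(\mathcal R-\rho)\,\sigma_z(\sigma_z+\rho)^{-1}B_1^T.\tag{6}$$

After complexification, it also gives, for $\operatorname{Im}\rho>0$,

$$\mathcal G:=\mathcal D^{-1}=\mathcal A^{-1}+\mathcal F(\mathcal R-\rho)^{-1}\mathcal F^T .\tag{7}$$

In the lossless limit, the eigenvectors of $\mathcal R$ give zero modes of $\mathcal D$. They are eigenchannels with transmission $\tau=1-\rho^2$.

*Step 3 – decay of the Green's function.* Cutting the slab between two columns is a trace-class perturbation of $\mathcal D$ [SM (S2)]. Averaging over $(m,\rho)$ therefore bounds the propagation between two cuts, uniformly in their distance.

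This propagation must in fact tend to zero. A function of independent variables is asymptotically insensitive to any one distant variable, whereas a wave that reached a distant site would return information about it. A multiscale argument turns this observation into a power law [SM (S3)]. It follows that $\mathcal G\delta_s$ is square summable for almost every $(m,\rho)$ [SM (S4)].

*Step 4 – grazing waves.* Far from a source, the dominant contribution leaves the slab, travels along a surface with wave number $k_0$, and re-enters. For the block of $\mathcal G$ between columns $0$ and $y>0$ we prove [SM (S5)]

$$\mathcal G(y,0)=-y^{-3/2}\operatorname{Im}\big[\lambda e^{ik_0y}(\alpha_y^+)^T\alpha_0^-\big]+O(y^{-8/5+\varepsilon})\tag{8}$$

outside an event of polynomially small probability. Here $\lambda\ne0$ is a constant. The stationary random matrices $\alpha_y^\pm$ couple column $y$ to the two surfaces, and we show that they are nondegenerate. This is the origin of Eq. (4).

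*Step 5 – spectral averaging through the energy flux.* It remains to show that the exceptional null set of $\rho$ carries no spectrum. For neighbouring sites $s,s'$ put

$$p=\psi_1(s)\psi_2(s),\qquad p'=\psi_1(s')\psi_2(s'),$$

$$q=\psi_1(s)\psi_2(s')+\psi_2(s)\psi_1(s'),\qquad j=\psi_1(s)\psi_2(s')-\psi_2(s)\psi_1(s').$$

The derivatives of the form $\Psi^T\mathcal D\Psi$ with respect to $V_s,V_{s'},\kappa_{ss'}$ are $-2p,-2p',-2q$. None has a definite sign. But the flux through the bond is proportional to $j$, and

$$j^2=q^2-4pp',\qquad\text{so}\qquad|j|\le|p|+|p'|+|q| .\tag{9}$$

A channel that carries flux must therefore respond to the disorder. We deduce that the exceptional spectrum carries no flux [SM (S6)]. Since every nonzero incoming wave is partly transmitted, this spectrum is absent [SM (S7)].

This last step is the only one that uses (H2). With site disorder alone we have not excluded singular continuous spectrum. We also cannot specify the exceptional values of $m$, so the theorem makes no claim at a prescribed value such as $m=0$. The tail law is asymptotic. It is compatible with an exponential core of the kind seen in Ref. [3], whose width we do not estimate.

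---

# Supplemental Materials

- Sec. S0 lists the results that we quote.
- Sec. S1 constructs the lossless limit and proves an a priori bound.
- Sec. S2 factorizes the coupling across a cut.
- Sec. S3 proves decay between distant cuts.
- Sec. S4 constructs square-summable solutions.
- Sec. S5 determines their tails.
- Sec. S6 proves the averaging lemma for the flux.
- Sec. S7 completes the proof of the theorem.

Only (H1) is assumed until Sec. S7. The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Hilbert–Schmidt (HS) and trace norms.

## S0 Quoted results

**Fact 0.1** (Ref. [10], Eq. (1.14) and Sec. 3.2). *Let $A$ be bounded with $\operatorname{Im}A\le0$, and let $P,Q$ be HS. For almost every real $m$, $P^*(A-m-i\eta)^{-1}Q$ converges in HS norm as $\eta\downarrow0$. The set of $m$ where the norm of the limit exceeds $K$ has measure at most $C\|P\|_2\|Q\|_2/K$, with $C$ absolute.*

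**Fact 0.2** (Ref. [11], Chaps. III and V). *A bounded analytic operator function on the upper half-plane, and its adjoint, have strong boundary values almost everywhere. An $H^2$ function with values in a separable Hilbert space converges to its boundary values almost everywhere and in $L^2$. A nonzero $H^2$ function, or a nonzero scalar Herglotz function, has nonzero boundary values almost everywhere.*

Consider uniformly bounded random operators that are covariant under translations in $y$. The *trace per unit width* $\mathcal T$ of such an operator is the expected trace of its diagonal block at $y=0$. It is positive, faithful and cyclic [12].

## S1 The lossless limit and an a priori bound

Let $G=(A-z)^{-1}$. We have $\|B_1^*Gq\|^2\le2\operatorname{Im}\langle q,Gq\rangle$, and $\langle q,Gq\rangle$ is a Herglotz function bounded by $\|q\|^2/\eta$. Therefore

$$\int\|B_1^*Gq\|^2\,dm\le2\pi\|q\|^2 .\tag{S1}$$

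Since $G^T=G$, we have $\psi(s)=-i(B_1^*G\delta_s)^Tc$. By Eq. (3) and Fact 0.2, the operators $r,t$ and the functionals $c\mapsto\psi(s)$ have limits for almost every $m$.

The kernel of $A$ is summable, by Eq. (S3) below. By Eq. (S1), the equation $(A-m)\psi=-iB_1c$ therefore holds at each site in the limit. In particular,

$$\psi\equiv0\ \text{ implies }\ c=0 .\tag{S2}$$

**Lemma 1.1.** *For almost every $m$, almost surely, $t^*t=1-\mathcal R^2$, none of the functionals $c\mapsto\psi(s)$ is zero, and $\ker t=\{0\}$.*

*Proof.* By Eq. (3) and cyclicity,

$$\mathcal T(1-r^*r-t^*t)=2\eta\,\mathrm E\sum_x\|B_1^*G\delta_{(x,0)}\|^2 .$$

Its integral over $m$ is $O(\eta)$. The limit of $1-r^*r-t^*t$ is thus nonnegative with zero trace, so it vanishes.

For large $|z|$, the block of $G$ between layers $1$ and $x$ is $\pm z^{-x}(\kappa^{(x)}+O(1/|z|))$. Here $\kappa^{(x)}$ multiplies by the product of the bonds along the straight path, so it is bounded below by a positive constant. Hence $B_1^*G\delta_s$ is not identically zero, and Fact 0.2 gives the second claim.

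The same expansion shows that $\langle c,t(z)c\rangle\ne0$ for $c\neq0$ and large $|z|$. Fix such a point $z_0$. For $\delta>0$ the function $g_\delta(z)=\mathcal T\log(\delta+t^*t)$ is bounded. It is subharmonic (cf. Ref. [13]), because

$$\partial_z\partial_{\bar z}g_\delta=\delta\,\mathcal T\big[(\delta+t^*t)^{-1}t'^*(\delta+tt^*)^{-1}t'\big]\ge0 .$$

So $g_\delta(z_0)$ is at most the Poisson average of its boundary values. Let $d(z)$ be the trace per unit width of the projection onto $\ker t(z)$. Dividing by $\log(1/\delta)$ and letting $\delta\to0$ shows that the Poisson average of $d(m)$ is at most $d(z_0)=0$. $\square$

For $S\subset\Lambda$, let $\mathcal G_S$ be the inverse of the compression of $\mathcal D$ to $S$, extended by zero. It is symmetric under transposition. An interval of $\mathbb Z$ stands for the corresponding set of columns. Equations (3), (7) and (S1) remain valid with all operators compressed to $S$.

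Fix a compact rectangle $\mathcal O\subset\mathbb R\times(-1,1)$. Let $\Pr$ be the joint law of the disorder and an independent uniform point $(m,\rho)\in\mathcal O$.

**Lemma 1.2.** *Let $P,Q$ be deterministic HS operators. Almost surely, $P^*\mathcal G_SQ$ converges in norm as $\eta\downarrow0$ and then $\operatorname{Im}\rho\downarrow0$. For $K\ge1$, uniformly in $S$, the limit satisfies*

$$\Pr\big(\|P^*\mathcal G_SQ\|>K\|P\|_2\|Q\|_2\big)\le CK^{-1/2}.$$

*Proof.* Fix the disorder and take $\|P\|_2=\|Q\|_2=1$. Up to constant unitaries, $\mathcal A^{-1}$ is $G\oplus\overline G$. Fact 0.1, in the variable $m$, therefore controls the first term of Eq. (7).

By Eq. (S1) and Fact 0.2, for almost every $m$ the operators $\mathcal F^TP$ and $\mathcal F^TQ$ converge in HS norm, and $\mathcal R$ converges strongly. The product of the two HS norms is at most $K^{1/2}$ outside a set of $m$ of measure $CK^{-1/2}$. For the remaining $m$, apply Fact 0.1 to $\mathcal R$, in the variable $\rho$. $\square$

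In Secs. S2–S5, $\mathcal G_S$ denotes this limit. For finite $S$ it is the ordinary inverse of a real symmetric matrix. Every resolvent identity below involves a perturbation that factors through HS operators, so it passes to the limit.

## S2 Cutting the slab

**Lemma 2.1.** *There is $\lambda\ne0$ such that the convolution kernel of $\zeta$ satisfies*

$$\zeta^{(n)}=\zeta^{(-n)}=\lambda e^{ik_0n}n^{-3/2}\big(1+O(1/n)\big),\qquad n\to\infty .\tag{S3}$$

*The part of $\mathcal D$ that couples $\{y<a\}$ with $\{y\ge a\}$ has the form $W_a=U_a\Theta_aU_a^*$, with $\|\Theta_a\|\le C$. The $U_a$ are translates of one deterministic HS operator, and for $Y\subset\mathbb Z$,*

$$\|1_YU_a\|_2^2\le C\sum_{y\in Y}(1+|y-a|)^{-3/2}.\tag{S4}$$

*Proof.* Let $\varrho(e)=\sqrt{4-e^2}/2\pi$ be the semicircle density. Its Stieltjes transform gives

$$\zeta(k)=\int_{-2}^2\frac{\varrho(e)\,de}{4-\Omega^2-2\cos k-e-i0}.$$

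Substitute $w+w^{-1}=4-\Omega^2-e$. The $n$th Fourier coefficient of $(w+w^{-1}-2\cos k)^{-1}$ is $w^{|n|}/(w^{-1}-w)$. Hence

$$\zeta^{(n)}=\int\varrho(4-\Omega^2-w-w^{-1})\,w^{|n|-1}\,dw .$$

The path runs from a point $w_1\in(0,1)$ to $1$, and then along the unit circle to $w_0=e^{ik_0}$. The integrand is analytic in the open upper half-disc. We may therefore use the chord $w(\theta)=(1-\theta)w_0+\theta w_1$ instead:

$$\zeta^{(n)}=\int_0^1h(\theta)\,w(\theta)^{|n|}\,d\theta,\qquad|w(\theta)|\le1-(1-w_1)\theta .$$

Here $h(\theta)=h_0\sqrt\theta+O(\theta^{3/2})$, and $h_0\ne0$ because $w_0\ne\pm1$. Watson's lemma gives Eq. (S3).

If $y$ and $y'$ are on opposite sides of the cut, then $w^{|y-y'|}=w^{|y-a|}w^{|y'-a|}$. Take as the kernel of $U_a$ the functions $w(\theta)^{|y-a|}$ and their conjugates, with the measure $\sqrt\theta\,d\theta$. Use one copy for each side of the cut, each surface layer and each component. Add the coordinate vectors of columns $a-1$ and $a$, which account for the bonds across the cut.

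This gives the factorization, with $\Theta_a$ bounded because $h/\sqrt\theta$ is bounded. Equation (S4) follows from $\int|w|^{2n}\sqrt\theta\,d\theta\le C(1+n)^{-3/2}$. $\square$

*Remarks.* (i) The part of $U_a$ at distance at least $\ell$ from $a$ has HS norm $O(\ell^{-1/4})$. (ii) Conjugation only permutes the functions defining $U_a$, so $\|U_a^*\mathcal G_SU_b\|=\|U_b^*\mathcal G_SU_a\|$.

We use two resolvent identities. With $\mathcal G'=\mathcal G_{S\cap\{y<a\}}\oplus\mathcal G_{S\cap\{y\ge a\}}$,

$$\mathcal G_S=\mathcal G'-\mathcal G'W_a\mathcal G_S=\mathcal G'-\mathcal G_SW_a\mathcal G'.\tag{S5}$$

If $Q$ is supported in $I=[a_1,a_2)$, then

$$\mathcal G_SQ=\mathcal G_{S\cap I}Q-\sum_{a=a_1,a_2}\mathcal G_SU_a\Theta_a'U_a^*\mathcal G_{S\cap I}Q,\qquad\|\Theta'_a\|\le C .\tag{S6}$$

## S3 Decay between distant cuts

### S3.1 Decay without a rate

**Lemma 3.1.** *The quantity $X(a,b)=\|U_a^*\mathcal G_{[a,b)}U_b\|$ tends to zero in probability as $b-a\to\infty$.*

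*Proof.* All limits here are in probability. Fix a site $s_0$ and a vector $e\in\mathbb R^2$, and put $\varphi=\mathcal G(s,s_0)e$. We first show that $\varphi\to0$ as $s\to\infty$ within a layer.

The variable $Y=e^T\mathcal G(s_0,s_0)e$ can be approximated by functions of $(m,\rho)$ and finitely many disorder variables. Replacing $V_s$ by an independent copy $V_s'$ therefore changes $Y$ by $o(1)$.

This replacement adds $v\sigma_x$ to $\mathcal D$ at $s$, where $v=V_s-V'_s$. It changes $Y$ by $-\varphi^T(\sigma_x/v+M)^{-1}\varphi$, where $M=\mathcal G(s,s)$. The law of $(v,M)$ does not depend on $y$. Multiplying by the determinant of $\sigma_x/v+M$ gives

$$M_{22}\varphi_1^2+M_{11}\varphi_2^2-2(M_{12}+1/v)\varphi_1\varphi_2\to0 .$$

Repeat this with a second independent copy and subtract. This gives $\varphi_1\varphi_2\to0$, and hence $M_{22}\varphi_1^2+M_{11}\varphi_2^2\to0$. The product of these two terms also tends to zero, so each of them does.

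By Eq. (7) and Lemma 1.1, $M_{11}$ and $M_{22}$ are boundary values of nonconstant Herglotz functions of $\rho$. They are almost surely nonzero, so $\varphi\to0$.

Next truncate $U_a$ and $U_b$ at a large fixed distance from their cuts. The finitely many retained entries of $\mathcal G$ tend to zero, and Lemma 1.2 controls the rest. Thus $U_a^*\mathcal GU_b\to0$. Cutting at $a$, Eq. (S5) gives

$$U_a^*\mathcal G'U_b=(1+U_a^*\mathcal G'U_a\Theta_a)\,U_a^*\mathcal GU_b\to0 .$$

The contribution of $\{y<a\}$ tends to zero by Eq. (S4) and Lemma 1.2. Hence $U_a^*\mathcal G_{[a,\infty)}U_b\to0$. The same argument with a cut at $b$ finishes the proof. $\square$

### S3.2 Multiscale iteration

The induction on probabilities follows the usual multiscale scheme [14]. Let $a<d<b$, with both gaps at least $\ell$. Cutting $S=[a,b)$ at $d$ gives

$$\mathcal G_S=\mathcal G'-\mathcal G'(W_d-W_d\mathcal G_SW_d)\mathcal G' .$$

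By Lemma 1.2, outside an event of probability $CK^{-1/2}$,

$$X(a,b)\le CK\ell^{-1/4}+CK\big(X(a,d)+K\ell^{-1/4}\big)\big(X(d,b)+K\ell^{-1/4}\big).$$

Put $X_i=X((i-1)\ell,i\ell)$ for $i=1,2,3$, and apply this twice. Outside an event of probability $CK^{-1/2}$,

$$X_i\le CK,\qquad X(0,3\ell)\le CK^2X_1X_2X_3+CK^5\ell^{-1/4}.\tag{S7}$$

Given $(m,\rho)$, the $X_i$ are independent and identically distributed.

Let $\ell_n=3^n$, and let $K_n=K_*3^{(n-n_0)/40}$ for $n\ge n_0$. We choose first $K_*$ and then $n_0$ large. Conditionally on $(m,\rho)$, let $p_n$ be the probability that $X(0,\ell_n)>K_n^{-4}$. Let $q_n$ be the conditional probability that Eq. (S7) fails for $(\ell_n,K_n)$.

If Eq. (S7) holds and at most one $X_i$ exceeds $K_n^{-4}$, then

$$X(0,\ell_{n+1})\le CK_n^{-5}+CK_n^5\ell_n^{-1/4}\le K_{n+1}^{-4}.$$

The last inequality uses $K_n^9\ell_n^{-1/4}\le K_*^93^{-n_0/4}$. Therefore $p_{n+1}\le3p_n^2+q_n$.

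By Markov's inequality and Lemma 3.1, there is a set $\mathcal O'\subset\mathcal O$ of relative measure $1-O(K_*^{-1/4})$ on which $p_{n_0}\le2K_*^{-1/4}$ and $q_n\le K_n^{-1/4}$ for all $n\ge n_0$. On $\mathcal O'$, induction gives $p_n\le2K_n^{-1/4}$.

We condition on $\mathcal O'$ until the end of Sec. S5. Since $\mathcal O$ is arbitrary and $K_*$ can be arbitrarily large, almost sure conclusions then hold for almost every $(m,\rho)\in\mathbb R\times(-1,1)$.

Write $Z\prec\phi$ at scale $\ell$ if, for every $\varepsilon>0$, there is $\gamma>0$ with $\Pr(Z>\ell^\varepsilon\phi)=O(\ell^{-\gamma})$, uniformly in all other indices. Lemma 1.2 says that $\|P^*\mathcal G_SQ\|\prec\|P\|_2\|Q\|_2$. For powers $\ell$ of $3$ we have shown $X(0,\ell)\prec\ell^{-1/10}$. Inserting this into Eq. (S7) improves it to $X(0,\ell)\prec\ell^{-1/4}$.

**Lemma 3.2.** *Let $\ell$ be a power of $3$, and let $|b-a|\ge2\ell$. Suppose that $S$ contains the $\ell$ columns next to the cut $a$ on the side of $b$. Then $\|U_a^*\mathcal G_SU_b\|\prec\ell^{-1/4}$.*

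*Proof.* Take $a<b$; the other case is symmetric. Put $S_+=S\cap\{y\ge a\}$, and cut $S_+$ at $d=a+\ell$. Then

$$\|U_a^*\mathcal G'U_b\|\prec\ell^{-1/4},\qquad\|U_a^*\mathcal G'U_d\|\prec X(a,d)+\ell^{-1/4}.$$

Equation (S5) gives the claim for $S_+$. Now cut $S$ at $a$:

$$U_a^*\mathcal G_SU_b=(1-U_a^*\mathcal G_SU_a\Theta_a)\,U_a^*\big(\mathcal G_{S\setminus S_+}\oplus\mathcal G_{S_+}\big)U_b .$$

The contribution of $S\setminus S_+$ is $\prec\ell^{-1/4}$ by Eq. (S4). $\square$

## S4 Square-summable solutions

Let $I_n=[-\ell_n,\ell_n)$. For a deterministic source $Q$ supported in $I_j$, with $\|Q\|_2=1$, put

$$u_n=\mathcal G_{I_n}Q,\qquad\xi_n=\max_\pm\|U_{\pm\ell_n}^*u_n\|\qquad(n\ge j).$$

Equation (S6) and Lemma 1.2 give, for deterministic $P$,

$$\|P^*(u_{k+1}-u_k)\|\prec\|1_{I_{k+1}}P\|_2\,\xi_k .\tag{S8}$$

**Lemma 4.1.** *For $n>j$, at scale $\ell_n$, we have $\xi_n\prec\ell_j^{1/2}\ell_n^{-3/4}$ and $\|u_n\|\prec\ell_j^{1/2}$.*

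*Proof.* Put $\beta_k=\ell_k^{1/2}\xi_k$. To estimate $\xi_{k+1}$, write $u_{k+1}$ as $u_j$ plus its increments. By Eq. (S6) and Lemma 3.2, the last increment contributes $\prec\ell_k^{-1/4}\xi_k$. For the other terms use Lemma 1.2, Eq. (S8) and

$$\|1_{I_i}U_{\pm\ell_{k+1}}\|_2\le C\ell_i^{1/2}\ell_k^{-3/4}\qquad(i\le k).$$

The result is

$$\beta_j\prec\ell_j^{1/2},\qquad\beta_{k+1}\prec\ell_k^{-1/4}\Big(\ell_j^{1/2}+\sum_{i=j}^k\beta_i\Big).\tag{S9}$$

Fix a small $\varepsilon>0$. At the cost of a factor $C\ell_n^\varepsilon$ we may increase $j$ so that $j\ge\varepsilon n$. With probability $1-O(\ell_n^{-\gamma})$, all the $O(n^2)$ estimates used then hold with a loss of at most $\ell_j^{\varepsilon/8}$.

Since $\prod_k(1+C\ell_k^{-1/8})<\infty$, Eq. (S9) gives $\sum_{i\le n}\beta_i\le C\ell_j^{1/2+\varepsilon/8}$. Substituting this back bounds $\xi_n$. Finally, $\|u_j\|\prec\ell_j^{1/2}$, and Eq. (S8) with $P=1_{I_{k+1}}$ gives $\|u_{k+1}-u_k\|\prec\beta_k$. This bounds $\|u_n\|$. $\square$

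**Lemma 4.2.** *For a fixed finitely supported $Q$, $\ \|u_{n+1}-u_n\|\prec\ell_n^{-1/2}$.*

*Proof.* By Eq. (S6) and Lemma 4.1, it suffices to show that $\|\mathcal G_{I_{n+1}}U_a\|\prec\ell_n^{1/4}$ for $a=\pm\ell_n$.

Split $U_a$ along the nested boxes $a+I_j$, $j<n$. The $j$th piece has HS norm $O(\ell_j^{-1/4})$, and the remainder has HS norm $O(\ell_n^{-1/4})$. By Lemma 1.2 the remainder contributes $\prec\ell_n^{1/2}\ell_n^{-1/4}$.

For the $j$th piece, apply Lemma 4.1 in the box $a+I_n\subset I_{n+1}$, and then Eq. (S6). Its contribution is

$$\prec\ell_j^{-1/4}\big(\ell_j^{1/2}+\ell_n^{1/2}\ell_j^{1/2}\ell_n^{-3/4}\big)\le2\ell_j^{1/4}.$$

Summing over $j$ proves the claim. $\square$

By the Borel–Cantelli lemma, $u_n$ almost surely converges in $\ell^2$ to a real solution $u$, with

$$\mathcal Du=Q,\qquad\|1_{|y|>R}\,u\|^2=O(R^{-1+\varepsilon}).\tag{S10}$$

Equation (S6) with $S=\Lambda$ shows that $u=\mathcal GQ$ entry by entry. Applying the Cauchy–Schwarz inequality to each increment also gives $\|u_n\|_{\ell^1}\prec1$.

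## S5 The tail

### S5.1 Derivation of Eq. (8)

Put $e_1=(\sqrt\vartheta,-i/\sqrt\vartheta)^T$ and $e_L=(i,-1)^T$. By Eq. (5), two columns at distance $n\ge2$ are coupled only within the layers $x=1$ and $x=L$. The coupling matrices are $\operatorname{Im}(\zeta^{(n)}e_xe_x^T)$. Define the grazing amplitudes of a finitely supported field by

$$\mathsf a_y^\pm(\Psi)=\sum_{y'}e^{\pm ik_0(y'-y)}\begin{pmatrix}e_1^T\Psi(1,y')\\e_L^T\Psi(L,y')\end{pmatrix}\in\mathbb C^2 .$$

For a fixed finitely supported source, Eq. (S8) and Lemma 4.1 give

$$\|\mathsf a_0^\pm(u_{n+1}-u_n)\|\prec\beta_n\prec\ell_n^{-1/4}.\tag{S11}$$

Let $Q_y$ be the inclusion of column $y$. By Eq. (S11), the limits

$$\alpha_y^\pm=\lim_n\mathsf a_y^\pm(\mathcal G_{y+I_n}Q_y)$$

exist almost surely. They are stationary in $y$, their norms are $\prec1$, and the error at step $n$ is $\prec\ell_n^{-1/4}$.

For large $y$, choose $\ell_n\asymp y^{9/10}$. Put $u=\mathcal G_{I_n}Q_0$ and $u'=\mathcal G_{y+I_n}Q_y$, with residuals $E=\mathcal Du-Q_0$ and $E'=\mathcal Du'-Q_y$. Two applications of Eq. (S6) give

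$$\mathcal G(y,0)=-u'^T\mathcal Du+E'^T\mathcal GE .$$

By Lemmas 3.2 and 4.1, the last term is $\prec\ell_n^{-3/2}y^{-1/4}\asymp y^{-8/5}$.

In the first term, $u$ and $u'$ are real. Insert Eq. (S3), and replace each factor $(y+O(\ell_n))^{-3/2}$ by $y^{-3/2}$. The error is at most

$$C\ell_ny^{-5/2}\|u\|_{\ell^1}\|u'\|_{\ell^1}\prec y^{-8/5}.$$

Replacing the amplitudes by their limits gives a smaller error. This proves Eq. (8), with remainder $\prec y^{-8/5}$. For $y<0$ the same formula holds with $|y|$ in the scalar factors and with $+$ and $-$ exchanged.

### S5.2 Nondegeneracy of the amplitudes

Let $o=\{(1,0),(2,0)\}$. Real sources on $o$ form a space $\mathbb R^4$.

**Lemma 5.1.** *Almost surely, each of $\alpha_0^\pm$ restricts to a real-linear bijection $\mathbb R^4\to\mathbb C^2$.*

*Proof.* Let $Z$ consist of the sites of $I_N$ outside column $0$. We first treat the slab with $Z$ deleted.

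The box $I_N\setminus Z$ is column $0$. Let $\Psi$ be the solution in this column with source $g\in\mathbb R^4$, and suppose that $\mathsf a_0^\pm(\Psi)=0$. The real and imaginary parts of $e_x$ span $\mathbb R^2$, so $\Psi$ vanishes at $x=1$ and $x=L$. The equations at $x=L,\dots,3$ then force $\Psi=0$, so $g=0$. The amplitude of the isolated column is thus a bijection. It does not depend on $N$.

Now repeat the argument of Lemma 4.1 for the boxes $I_k\setminus Z$, $k\ge N$. Lemma 3.2 still applies, because the columns next to $\pm\ell_{k+1}$ are intact. The initial solution is supported in column $0$, so Eq. (S9) becomes

$$\beta_N\prec\ell_N^{-1/4},\qquad\beta_{k+1}\prec\ell_k^{-1/4}\Big(1+\sum_{i=N}^k\beta_i\Big).$$

With probability tending to $1$ as $N\to\infty$, this gives $\beta_k\le C\ell_k^{-1/8}$ for all $k\ge N$. By the first bound in Eq. (S11), with probability tending to $1$ the limiting amplitude $\alpha^Z$ exists and is within $o(1)$ of that of the isolated column. Hence $\Pr(\alpha^Z\text{ is bijective})\to1$.

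Next restore $Z$, and add $v_s\sigma_x$ to $\mathcal D$ at each $s\in Z$. The solution in $I_n$ becomes

$$u_n-\mathcal G_{I_n}1_Z\big(\sigma_x/v+1_Z\mathcal G_{I_n}1_Z\big)^{-1}1_Zu_n .$$

Setting all $1/v_s=0$ gives the solution with $Z$ deleted.

As $n\to\infty$, all the entries and amplitudes in this formula converge, by Eqs. (S10) and (S11). The limit $1_Z\mathcal G1_Z$ is invertible on $Z$. Indeed, its inverse is the Schur complement $1_Z(\mathcal D-\mathcal D\mathcal G_{\Lambda\setminus Z}\mathcal D)1_Z$, which is finite by Lemma 1.2.

The real $4\times4$ determinant of the perturbed amplitude is therefore a rational function of the variables $1/v_s$. It is regular at $0$, where it equals $\det\alpha^Z$. If that value is nonzero, the determinant is nonzero for almost every $v$.

Take $v_s=V_s-V_s'$, with $V'$ an independent copy. Given the original sample, $v$ has a density, and the perturbed sample has the original law. Hence the probability in the lemma is at least $\Pr(\alpha^Z\text{ is bijective})$. Let $N\to\infty$. $\square$

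Given the disorder and $m$, call $\rho\in(-1,1)$ *regular* if two conditions hold. First, for every $s$, $\mathcal G\delta_s$ is a real $\ell^2$ solution of $\mathcal Du=\delta_s$. Second, the space $\{\mathcal G(\cdot,o)g:g\in\mathbb R^4\}$ is confined.

**Corollary 5.2.** *For almost every $m$, almost surely, almost every $\rho\in(-1,1)$ is regular.*

*Proof.* Equation (S10) gives everything except property (ii).

The expected fraction of $y\in[\ell_n,\ell_{n+1})$ for which the remainder in Eq. (8) exceeds $y^{-31/20}$ is $O(\ell_n^{-\gamma})$. This is summable in $n$, so these $y$ almost surely have density zero.

The real bilinear form $(h',h)\mapsto\operatorname{Im}(\lambda e^{ik_0y}h'^Th)$ on $\mathbb C^2\cong\mathbb R^4$ has all its singular values equal to $|\lambda|$. Let $\varsigma_y^\pm$ be the least singular value of $\alpha_y^\pm$ on real sources in the translate of $o$. By Lemma 5.1 it is positive. For a unit vector $g$, the norm of the leading term of $y^{3/2}\mathcal G(y,o)g$ lies between

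$$|\lambda|\,\varsigma_y^+\varsigma_0^-\qquad\text{and}\qquad|\lambda|\,\|\alpha_y^+\|\,\|\alpha_0^-\|.$$

The ergodic theorem now gives (ii) for $y>0$. The case $y<0$ is the same. $\square$

## S6 Averaging the flux

Let $f=\mathcal F^T1_o:\mathbb R^4\to\mathcal H$, in the lossless limit. Define the real $4\times4$ matrix measure $\mu(\cdot)=f^T1_{(\cdot)}(\mathcal R)f$. By Eq. (7), for $\operatorname{Im}\rho>0$ the matrix $M(\rho)=\mathcal G(o,o)$ is a real symmetric constant plus the Stieltjes transform of $\mu$.

Let $J$ be the symmetric matrix of the quadratic form $j$ on the bond $o$. The *flux measure* is the signed measure $\nu=\operatorname{tr}(J\mu)$. Let $\omega_o\in\mathbb R^3$ consist of the two potentials and the bond strength on $o$.

**Lemma 6.1.** *For almost every $m$ and almost every value of the variables other than $\omega_o$, the following holds. If $\mathcal N\subset\mathbb R$ is a Lebesgue-null Borel set that does not depend on $\omega_o$, then $|\nu|(\mathcal N)=0$ for Lebesgue-almost every $\omega_o$.*

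*Proof.* Fix $\rho$ with $\operatorname{Im}\rho>0$, and change one of the three variables by $v$. This adds $v\Delta$ to $\mathcal D$, where $\Delta$ is the real symmetric matrix of $-2p$, $-2p'$ or $-2q$. We claim that

$$\int_{\mathbb R}\big\|(\operatorname{Im}M_v)^{1/2}\Delta\,(\operatorname{Im}M_v)^{1/2}\big\|_1\,dv\le C,\tag{S12}$$

with $C$ absolute.

We have $M_v=M_0(1+v\Delta M_0)^{-1}$. By adding $i\delta$ to $M_0$ and using Fatou's lemma as $\delta\downarrow0$, we may assume that $\operatorname{Im}M_0>0$. Put $Y=-\operatorname{Im}M_0^{-1}>0$. Then

$$M_v=(M_0^{-1}+v\Delta)^{-1},\qquad\operatorname{Im}M_v=M_v^*YM_v=M_vYM_v^* .$$

It follows that $\Sigma(v)=1+2iY^{1/2}M_vY^{1/2}$ is unitary. Its derivative is $-2iY^{1/2}M_v\Delta M_vY^{1/2}$. By polar decomposition, $\|\Sigma'(v)\|_1$ is twice the integrand in Eq. (S12).

The real and imaginary parts of the entries of $\Sigma$ are rational functions of degree at most $8$, with values in $[-1,1]$. Each has total variation at most $16$. This proves Eq. (S12).

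Since $M$ is symmetric, $\operatorname{Im}M$ is real. Apply Eq. (9) to the columns of $(\operatorname{Im}M)^{1/2}$ and sum. This bounds $|\operatorname{tr}(J\operatorname{Im}M)|$ by the sum of the three trace norms in Eq. (S12). For a bounded cube $\mathcal C\subset\mathbb R^3$ we obtain

$$\int_{\mathcal C}|\operatorname{tr}(J\operatorname{Im}M(\rho))|\,d\omega_o\le C_{\mathcal C},$$

uniformly in the upper half-plane.

On the real line, the measures $\pi^{-1}\operatorname{tr}(J\operatorname{Im}M(\rho+i\varepsilon))\,d\rho$ converge weakly to $\nu$. Total variation on an open set $O$ is lower semicontinuous. Fatou's lemma therefore gives $\int_{\mathcal C}|\nu|(O)\,d\omega_o\le C_{\mathcal C}|O|$. Cover $\mathcal N$ by open sets of small measure. $\square$

## S7 Proof of the theorem

### S7.1 Absence of absolutely continuous spectrum

Let $\rho\in(-1,1)$. Suppose that $u\in\ell^2$ and that $\mathcal Du=Q$ at $\eta=0$, with $Q$ finitely supported. Then

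$$\mathcal F^TQ\in\operatorname{ran}(\mathcal R-\rho).\tag{S13}$$

To see this, apply Eq. (6) to $u$ at $\eta>0$ and let $\eta\downarrow0$. The extra term $\eta\mathcal F^T\sigma_zu$ tends to zero, because $\|\mathcal F\|\le\eta^{-1/2}$ by Eq. (3).

For regular $\rho$, it follows from Eqs. (7) and (S13) that every local block of $\mathcal G(\rho+i\varepsilon)$ is a real matrix independent of $\varepsilon$, plus $O(\varepsilon)$. By Corollary 5.2, the spectral measures of the vectors $\mathcal F^T\delta_s$ are singular. These vectors span $\mathcal H$, by Eq. (S2). So neither $\mathcal R$ nor $t^*t=1-\mathcal R^2$ has absolutely continuous spectrum. This proves the last assertion of the theorem.

### S7.2 The flux is carried by confined channels

Now assume (H2). Let $\mathcal L$ be the set of eigenvalues $\rho\in(-1,1)\setminus\{0\}$ of $\mathcal R$ whose eigenspaces give confined spaces of fields. It is unchanged when the sample is translated.

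Membership in $\mathcal L$ is jointly measurable in the disorder, $m$ and $\rho$. Indeed, so are the eigenprojection and the extrema of $I(y)$ over the unit sphere of its range.

We show that, for almost every $m$,

$$|\nu|(\mathbb R\setminus\mathcal L)=0\quad\text{almost surely.}\tag{S14}$$

The argument is a matrix version of that of Simon and Wolff [8]. Form a reference sample, marked by a superscript $0$, by replacing $\omega_o$ with an independent copy. Then $\Delta=\mathcal D-\mathcal D^0$ is a real matrix supported on $o$.

Given the reference sample, $\omega_o$ has a density. By Corollary 5.2 and Lemma 6.1, $|\nu|$ is carried by the nonzero points $\rho$ that are regular for the reference sample. At such a point, Sec. S7.1 gives $M^0(\rho+i\varepsilon)=M^0(\rho)+O(\varepsilon)$, with $M^0(\rho)$ real. The resolvent identity gives

$$M=M^0(1+\Delta M^0)^{-1},\qquad(1-\Delta M)(1+\Delta M^0)=1 .$$

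If $1+\Delta M^0(\rho)$ is invertible, then $\operatorname{Im}M(\rho+i\varepsilon)\to0$. The set of such points is $\mu$-null. Otherwise, applying the second identity to a null vector shows that $\varepsilon\|M(\rho+i\varepsilon)\|$ is bounded below. Then $\rho$ is an atom of $\mu$, and hence an eigenvalue of $\mathcal R$.

Let $\mathcal Rc=\rho c$ and $\Psi=\mathcal Fc$. The $\ell^2$ function $u=\mathcal G^0\delta_s$ satisfies $\mathcal Du=\delta_s+\Delta u$. By Eq. (S13), $c$ is orthogonal to $\mathcal F^T(\delta_s+\Delta u)$. Since $\mathcal G^0$ is symmetric, this says that

$$\Psi(s)=-\mathcal G^0(s,o)\,\Delta\Psi(o)\qquad\text{for every }s\in\Lambda .$$

The fields of this eigenspace therefore lie in the confined space of the reference sample. By Eq. (S2), the map $c\mapsto\Psi$ is injective. Hence $\rho\in\mathcal L$, which proves Eq. (S14).

### S7.3 Completeness

Let $\Pi$ be the spectral projection of the lossless operator $\mathcal R$ onto $\mathbb R\setminus\mathcal L$. It is covariant under translations. Write $\kappa_y$ for the bond joining $(1,y)$ and $(2,y)$.

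For $\eta>0$, sum $\operatorname{Im}[\overline\psi\,(A-z)\psi]=0$ over the layers $x\ge2$. This gives

$$\sum_y\kappa_y\operatorname{Im}\big[\overline{\psi(1,y)}\,\psi(2,y)\big]=\tfrac12\|t_\eta c\|^2+\eta\|1_{x\ge2}\psi\|^2\ge\tfrac12\|t_\eta c\|^2 .$$

This is an inequality between bounded covariant quadratic forms in $c$. Compress it by $\Pi$, take the trace per unit width, and use cyclicity:

$$\mathrm E\big[\kappa_0\operatorname{tr}(Jf_\eta^T\Pi f_\eta)\big]\ge\tfrac12\mathcal T(t_\eta\Pi t_\eta^*).$$

Integrate over $m$ in a bounded interval and let $\eta\downarrow0$. On the left, $f_\eta\to f$ in $L^2(dm)$, with the uniform bound (S1). The limit is $\int\mathrm E[\kappa_0\,\nu(\mathbb R\setminus\mathcal L)]\,dm$, which is zero by Eq. (S14). On the right, use strong convergence and dominated convergence.

We conclude that $t\Pi=0$. Lemma 1.1 then gives $\Pi=0$. Thus $\mathcal H$ is the real orthogonal sum of the eigenspaces $\mathcal E_\rho$ of $\mathcal R$, for $\rho\in\mathcal L$.

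Since $\mathcal R$ is antilinear, $\mathcal E_{-\rho}=i\mathcal E_\rho$. For $\rho>0$, a real orthonormal basis of $\mathcal E_\rho$ is therefore a complex orthonormal basis of

$$\mathcal E_\rho\oplus\mathcal E_{-\rho}=\ker\big(t^*t-(1-\rho^2)\big).$$

The union of these bases has all the properties stated in the theorem. $\square$

## References

[1] P. Fang, L. Zhao, and C. Tian, Phys. Rev. Lett. **121**, 140603 (2018); arXiv:1807.00961.

[2] M. Davy, Z. Shi, J. Park, C. Tian, and A. Z. Genack, Nat. Commun. **6**, 6893 (2015); D. Gaspard and A. Goetschy, arXiv:2609.39586.

[3] H. Yılmaz, C. W. Hsu, A. Yamilov, and H. Cao, Nat. Photonics **13**, 352 (2019); arXiv:1806.01917.

[4] P. Fang, C. Tian, L. Zhao, Y. P. Bliokh, V. Freilikher, and F. Nori, arXiv:1812.10001.

[5] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[6] V. Jakšić and S. Molchanov, Rev. Math. Phys. **11**, 103 (1999).

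[7] H. Jiang and Y. Shi, *All-disorder localization for the one-dimensional Anderson model with power-law hopping*, arXiv:2611.02724.

[8] B. Simon and T. Wolff, Commun. Pure Appl. Math. **39**, 75 (1986).

[9] Yu. V. Nazarov, Phys. Rev. Lett. **73**, 134 (1994).

[10] M. Aizenman, A. Elgart, S. Naboko, J. H. Schenker, and G. Stolz, Invent. Math. **163**, 343 (2006); arXiv:math-ph/0308023.

[11] B. Sz.-Nagy and C. Foiaş, *Harmonic Analysis of Operators on Hilbert Space* (North-Holland, 1970).

[12] L. Pastur and A. Figotin, *Spectra of Random and Almost-Periodic Operators* (Springer, 1992).

[13] L. G. Brown, *Lidskii's theorem in the type II case*, in *Geometric Methods in Operator Algebras* (Longman, 1986).

[14] J. Fröhlich and T. Spencer, Commun. Math. Phys. **88**, 151 (1983); H. von Dreifus and A. Klein, Commun. Math. Phys. **124**, 285 (1989).
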